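\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\be}{{\mathbf e}}

\begin{document}

\title{Connectivity and rapid mixing of moves of low degree\\ for toric homogeneous Markov chain models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hara and Takemura proved that moves of degree at most three connect all fibers of the two-state toric homogeneous Markov chain model without initial parameters. We show that such moves also mix on every fiber, in time polynomial in the number and the length of the paths. For any fixed number of states, moves of degree at most two connect, and mix in polynomial time on, every fiber satisfying an explicit lower bound on the transition counts. For long paths they connect all fibers once a single auxiliary path is added. With three or more states, moves of bounded degree need exponential time on some fibers.
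\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent paths $\omega=(s_1,\dots,s_T)$, $T\ge3$, on the states $\{1,\dots,S\}$. The toric homogeneous Markov chain (THMC) model without initial parameters is
\begin{equation}\label{m1}
p(\omega)\propto\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T},
\end{equation}
and the model with initial parameters is
\begin{equation}\label{m2}
p(\omega)\propto\gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T}.
\end{equation}
Takemura and Hara \cite{TH} found Markov bases of \eqref{m2} for $S=2$ and for $T=3$. Hara and Takemura \cite{HT} found a Markov basis of degree three of \eqref{m1} for $S=2$. For \eqref{m1} with $S=3$ and all $\beta_{ii}=0$, Haws et al.\ \cite{HMTY} bounded the degree by six and Nor\'en \cite{No} lowered it to two.

A Markov basis makes the Monte Carlo chain of an exact test irreducible (Diaconis and Sturmfels \cite{DS}), but it does not say how long the chain must run. In this paper we strengthen the degree bound of \cite{HT} from connectivity to polynomial mixing on every fiber, and we show that $S=2$ is the only case in which moves of bounded degree can achieve this. For arbitrary $S$ we prove connectivity and polynomial mixing in degree two on the fibers that typically arise from long paths. We know of no earlier mixing bound for Markov bases of these models. The slow mixing results of Windisch \cite{Wi} concern the uniform distribution on a fiber, whereas exact tests use the hypergeometric one.

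The mixing proof uses canonical paths with a complementary encoding (Jerrum and Sinclair \cite{JS}). The plan of exchanging coordinates while keeping several linear forms balanced comes from the work of Morris and Sinclair \cite{MS} on knapsack solutions. Here the constraints are equations, and the main task is to satisfy them exactly with genuine paths.

Section 2 fixes the notation and defines the chains. The results are stated in Section 3. The positive ones are proved in Section 4, and Section 5 gives the examples for the negative ones. Section 6 contains concluding remarks.

\section{Preliminaries}
\subsection{Notation and terminology}

Put $L=T-1$. All constants in $O(\cdot)$ depend only on $S$. For an $S\times S$ matrix $w$, let $|w|$ be the sum of its entries and let $(\partial w)_i=\sum_j(w_{ij}-w_{ji})$. We view a nonnegative integer matrix as a directed multigraph. Diagonal transitions are \emph{loops} and the others are \emph{jumps}. A path is \emph{flat} if it has no jump and \emph{single-step} if it has one.

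The \emph{type} of a path consists of its initial state $s$ and its matrix $w$ of transition counts. By Euler's theorem, $(s,w)$ is a type if and only if $w$ is a nonnegative integer matrix, $|w|=L$, $\partial w=\be_s-\be_t$ for some $t$, and the edges of $w$ form a connected graph containing $s$. There are $T^{O(1)}$ types. The \emph{statistic} of a type is $w$ for \eqref{m1} and $(w,\be_s)$ for \eqref{m2}. In formulas a type stands for its statistic, and functions of matrices act on the component $w$.

A \emph{table} is a multiset of $n$ paths. A \emph{fiber} is a nonempty set consisting of all tables with a given total statistic; its total transition counts are denoted by $b=(b_{ij})$. A move of degree at most $r$ replaces at most $r$ paths and preserves the total statistic. Conditionally on the fiber, the ordered list of paths is uniformly distributed. The induced law on tables is the \emph{hypergeometric distribution}.

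A \emph{sample} is an ordered list $X=(x_1,\dots,x_m)$ of types, called its \emph{members}. An \emph{$r$-step} replaces at most $r$ members and preserves the total statistic. A sequence of steps is a \emph{route}. Paths of equal type differ by a move of degree one, so a route of $r$-steps connects the corresponding tables by moves of degree at most $r$. A \emph{fractional sample} is a list $u=(u_1,\dots,u_m)$ of convex combinations of statistics of types such that $\sum_ku_k$ is integral.

For a nonnegative real matrix $w$ with row sums $w_{i+}$, and for a fractional sample $u$, put
\[
h(w)=\sum_{w_{ij}>0}w_{ij}\log\frac{w_{i+}}{w_{ij}},\qquad H(u)=\sum_kh(u_k).
\]
The following facts are standard.

\begin{lemma}\label{ent}
{\rm(a)} $h$ is nonnegative, concave and positively homogeneous. In particular $H(u)\le h(\sum_ku_k)$.

{\rm(b)} If $|w|=|w'|=L$ and $w-w'$ has entries $O(1)$, then $|h(w)-h(w')|=O(\log T)$.

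{\rm(c)} The number $N(x)$ of paths of type $x$ satisfies $T^{-S^2}e^{h(x)}\le N(x)\le e^{h(x)}$.
\end{lemma}

\begin{proof}
Concavity is the log-sum inequality. For (b), the function $t\log t$ is bounded on $[0,1]$ and has derivative $O(\log T)$ on $[1,L]$.

A path of type $x$ is determined by the lists of successive exits from each state. The number of orderings of the list at $i$ is a multinomial coefficient, which lies between $T^{-(S-1)}e^{h_i}$ and $e^{h_i}$, where $h_i$ is the contribution of row $i$ to $h(x)$. Fix one path of type $x$. Every reordering of its lists that keeps the last entry of each list gives a path of type $x$, by the last-exit argument of \cite{AB}. For each state these form a fraction at least $1/T$ of all orderings. This gives (c).
\end{proof}

We call a route from $X$ to $Y$ \emph{good} if all samples $W$ on it satisfy
\[
H(W)\ge\min\{H(X),H(Y)\}-O(\log T).
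\]

\subsection{Resampling chains}

One step of the chain $\cR_r$ selects $\min\{r,n\}$ of the $n$ paths uniformly at random. It replaces them by a list drawn uniformly from all lists with the same total statistic. Thus $\cR_r$ uses moves of degree at most $r$ and preserves the hypergeometric distribution. For fixed $S$ and $r$ a step takes polynomial time, since the types can be enumerated and $N(x)$ is given by Whittle's formula \cite{Wh}.

For a chain on a fiber, $\tau(\varepsilon)$ is the first time at which, from every initial table, the total variation distance to the hypergeometric distribution is at most $\varepsilon$.

\section{Main result}

The main theorem of \cite{HT} gives the following.

\begin{proposition}[Hara and Takemura]\label{HT}
For $S=2$ and every $T\ge3$, all fibers of \eqref{m1} are connected by moves of degree at most three.
\end{proposition}

A \emph{frame} is a set $B$ of $S$ cells, consisting of one diagonal cell $(v,v)$ and $S-1$ off-diagonal cells that form a spanning tree when directions are ignored. Put
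\[
K=S^3,\qquad M=40S^5,\qquad g=216S^7 .
\]
We consider fibers for which some frame $B$ satisfies
\begin{equation}\label{cond}
b_{vv}\ge gn,\qquad b_{ij}\ge5Sn+g\quad\text{for all }(i,j)\in B,\ i\ne j.
\end{equation}
The other counts are unrestricted and may be zero. Suppose that the paths come from a fixed irreducible Markov chain with some $p_{vv}>0$. By the ergodic theorem, $b/(nL)$ converges in mean to the stationary transition frequencies as $T\to\infty$, uniformly in $n$. Hence \eqref{cond} holds with probability tending to one, uniformly in $n$.

\begin{theorem}\label{main}
For each $S\ge2$ there is a constant $C$ for which the following hold.
\begin{enumerate}
\item[\rm(i)] Let $S=2$. For all $T$ and $n$ and on every fiber of \eqref{m1}, the chain $\cR_3$ is irreducible and
\begin{equation}\label{mix}
\tau(\varepsilon)\le(nT)^C\log(1/\varepsilon),\qquad0<\varepsilon\le1/4 .
\end{equation}
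If $b_{12}b_{21}>0$, the same is true of $\cR_2$.
\item[\rm(ii)] Let $S$ be arbitrary. On every fiber of \eqref{m1} or \eqref{m2} satisfying \eqref{cond}, the chain $\cR_2$ is irreducible and satisfies \eqref{mix}.
\item[\rm(iii)] Let $S\ge3$ and let $T$ be sufficiently large. There is a fiber of \eqref{m1} with $n=2T-1$ on which $\tau(1/4)\ge e^{T/5}$ for every chain that preserves the hypergeometric distribution and uses moves of degree at most $(T-1)/4$.
\end{enumerate}
\end{theorem}

Part (i) contains Proposition \ref{HT}, and its proof does not use that proposition. The next result applies to all fibers. Call a path or a type \emph{rich} if its counts are at least $M$ on all cells of some frame. Rich paths exist when $T>(S+1)M$.

\begin{theorem}\label{aux}
In every fiber of \eqref{m1} or \eqref{m2}, any two tables that each contain a rich path are connected by moves of degree at most two. Consequently, for any fixed rich path $\rho$, these moves connect every fiber if the frequency of $\rho$ is allowed to take the value $-1$.
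\end{theorem}

The second statement follows from the first by adding $\rho$ to both tables. The device of admitting $-1$ was used for three-way tables by Bunea and Besag \cite{BB}.

\section{Proof of the main theorem}

We begin with two lemmas on the two-state model. We then treat samples of bounded size for general $S$, and finally reduce arbitrary samples to these.

In the first two lemmas $S=2$ and the model is \eqref{m1}. The initial state of a type can be ignored, since changing it alone is a $1$-step. A non-flat type has a \emph{shape}
\[
(\nu,\delta)=(w_{12}+w_{21},\,w_{12}-w_{21}),\qquad1\le\nu\le L,\quad|\delta|\le1,\quad\delta\equiv\nu\pmod2 .
\]
All such shapes occur, with any division of the $L-\nu$ loops between the two states. For a total statistic $z$ write $V=z_{12}+z_{21}$ and $D=z_{12}-z_{21}$.

\begin{lemma}\label{two1}
Two samples of size $m$ with the same statistic $z$ are joined by $3$-steps. If $z_{12}z_{21}>0$, they are joined by $2$-steps.
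\end{lemma}

\begin{proof}
Two non-flat members can exchange loops by a $2$-step. So it suffices to make the multisets of flat members and of shapes agree.

A member with $\nu\ge2$ can give a jump to a flat member in return for a loop, the jump being chosen to keep $|\delta|\le1$. Repeat this as long as possible. If $V<m$, all members become flat or single-step. If $V\ge m$, no flat member remains.

Let $V<m$, and suppose that $X$ has more flat members at state 1 than $Y$. Then $X$ has fewer at state 2, so its single-step members hold at least $L$ loops at 2. There are therefore at least two of them. Since $2(L-1)\ge L$, we can gather $L$ such loops in any chosen two. Replace these loops by loops at 1, and a flat member at 1 by a flat member at 2. This $3$-step, which is the sliding move of \cite{HT}, reduces the discrepancy.

If $z_{12}z_{21}>0$, choose the two members with opposite jumps. Replace them by a flat member at 2 and a member of shape $(2,0)$. Then replace the latter and a flat member at 1 by two single-step members. These two $2$-steps have the same effect.

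Let $V\ge m$. If $\nu_k\ge\nu_l+2$, member $k$ can pass a jump to member $l$ in return for a loop, unless $\delta_k=\delta_l\ne0$. In that case, if $\nu_k\ge\nu_l+4$, it can pass two opposite jumps. Both steps decrease $\sum\nu_k^2$, so we reach one of two forms.
\begin{itemize}
\item[(A)] The $\nu_k$ differ by at most one.
\item[(B)] For an even $\nu^*$, the $\nu_k$ lie in $\{\nu^*-1,\nu^*,\nu^*+1\}$, both odd values occur, and all nonzero $\delta_k$ are equal.
\end{itemize}
In form (A), $V$ and $D$ determine the shapes. In form (B), $\nu^*$ is determined by $|V/m-\nu^*|<1$. The numbers $m_\pm$ of members with $\nu_k=\nu^*\pm1$ satisfy $m_++m_-=|D|$ and $m_+-m_-=V-m\nu^*$. So the shapes are again determined, and $|V-m\nu^*|<|D|$. A sample of form (A) with this statistic would have exactly $|V-m\nu^*|$ odd values $\nu_k$, whereas it needs at least $|D|$. Hence only one form is possible for a given $z$.
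\end{proof}

\begin{lemma}\label{two2}
If the sum $z$ of a fractional sample of size $m$ has $V\ge1$, then $z$ is the statistic of a sample.
\end{lemma}

\begin{proof}
If $V\le m$, take $V$ single-step members, $\min\{m-V,\lfloor z_{11}/L\rfloor\}$ flat members at 1, and flat members at 2 for the rest. At most $V(L-1)$ loops at 1 remain, and they fit in the single-step members.

Let $V>m$. By convexity $|D|\le m$ and $V\le mL$, and $V+|D|\le mL$ if $L$ is even. It suffices to find $m$ shapes with sum $(V,D)$. The number $o$ of odd values $\nu_k$ may be any integer with $|D|\le o\le m$ and $o\equiv D\pmod 2$. For given $o$, the sum $\sum\nu_k$ takes every second value from $2m-o$ to its maximum. If $V\le2m-|D|$, take $o=2m-V$. Otherwise take $o=|D|$ for even $L$, where the maximum is $mL-|D|$, and the largest possible $o$ for odd $L$, where the maximum is at least $mL-1$ and has the parity of $V$.
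\end{proof}

From now on $S$ and the model are arbitrary. Let $B$ be a frame. A matrix $w$ can be uniquely completed from its entries outside $B$, the vector $\partial w$ (of sum zero) and the number $|w|$. Indeed, removing a tree cell splits the states into sets $U$ and $U^c$, and this cell is the only cell of $B$ in the equation
\begin{equation}\label{cut}
\sum_{i\in U}(\partial w)_i=\sum_{i\in U,\,j\notin U}(w_{ij}-w_{ji}).
\end{equation}
Then $|w|$ determines $w_{vv}$. The completion is linear with integer coefficients.

A fractional sample $u$ is \emph{$B$-thick} if every $u_k$ is at least $K$ on $B$. A \emph{$B$-rounding} of $u$ is a sample $X$ with the same total statistic such that $|(x_k)_{ij}-(u_k)_{ij}|<1$ for all $k$ and all $(i,j)\notin B$.

\begin{lemma}\label{round}
Let $u,u'$ be $B$-thick fractional samples with the same sum.

{\rm(a)} $u$ has a $B$-rounding, and every $B$-rounding is within $K$ of $u$ in each cell.

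{\rm(b)} Any $B$-roundings of $u$ and $u'$ are joined by $2$-steps through $B$-roundings of points of the segment $[u,u']$.
\end{lemma}

\begin{proof}
(a) Let $z$ be the total matrix. First choose states $s_k,t_k$ with $\sum_k(\be_{s_k}-\be_{t_k})=\partial z$. For \eqref{m1} this is possible because $\partial z$ is integral, has sum zero, and its positive entries add up to at most $m$. For \eqref{m2} we also require $\sum\be_{s_k}$ to be the prescribed vector $\iota$ of initial frequencies. This is possible because $\iota$ and $\iota-\partial z$ are nonnegative integer vectors with sum $m$.

Next round the entries outside $B$ up or down, preserving the total in each cell. Complete them to matrices $w_k$ with $|w_k|=L$ and $\partial w_k=\be_{s_k}-\be_{t_k}$. By linearity $\sum w_k=z$. The left side of \eqref{cut} lies in $[-1,1]$ for both $w_k$ and $u_k$, and the right side involves at most $S^2/2$ cells. So the error is at most $S^2/2+1$ in a tree cell, and at most
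\[
(S^2-S)+(S-1)(S^2/2+1)<K
\]
in the cell $(v,v)$. Hence $w_k$ is nonnegative, and positive on $B$, so $(s_k,w_k)$ is a type. Thus all the above choices give $B$-roundings, and every $B$-rounding arises in this way.

(b) Consider first two roundings of $u$. In a cell outside $B$ where they differ, pass a unit from a member that is too large to one that is too small, and complete again. This is a $2$-step between roundings. So is an interchange of two initial states or of two final states.

For \eqref{m1} the initial frequencies may still differ. A state which is initial more often in the first rounding is also final more often in it. After an interchange, some member starts and ends at this state, and we may replace both endpoints by any other state. Thus all roundings of $u$ are joined.

The same holds at every point of $[u,u']$. A rounding of a point is also a rounding of all nearby points, since the defining inequalities are strict. The claim follows from the connectedness of the segment.
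\end{proof}

\begin{lemma}\label{small}
Let $X,Y$ be samples of size $m\le2S^2$ with the same statistic $z$. Suppose that each has a member which is at least $6mK$ on some frame. Then they are joined by a good route of $2$-steps.
\end{lemma}

\begin{proof}
Let $B$ and $B'$ be the frames for $X$ and $Y$. Put $a_0=6mK$ and $a_{j+1}=a_j/2-K$, so that $a_j\ge K$ whenever $2^j<2m$. Suppose that $2^j<m$ chosen members are at least $a_j$ on $B$. Match as many of them as possible with distinct other members. Replace each pair $(x,x')$ by a $B$-rounding of $(\frac{x+x'}2,\frac{x+x'}2)$. Then $\min\{2^{j+1},m\}$ members are at least $a_{j+1}$ on $B$. In this way $m-1$ steps make $X$ $B$-thick. By Lemma \ref{ent}, each step lowers $H$ by at most $O(\log T)$.

The fractional sample $\bar z=(z/m,\dots,z/m)$ is at least $6K$ on $B\cup B'$, and it maximizes $H$ among those with sum $z$. A sample is a rounding of itself. So Lemma \ref{round} takes us from $X$ to a $B$-rounding $X^*$ of $\bar z$, and likewise from $Y$ to a $B'$-rounding $Y^*$ of $\bar z$. Since $Y^*$ is within $K$ of $\bar z$, it is $B$-thick, and Lemma \ref{round} joins it to $X^*$. By concavity, $H$ does not decrease along a segment towards $\bar z$, and rounding changes $H$ by $O(\log T)$. Hence the route is good.
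\end{proof}

We next show how condition \eqref{cond} produces a rich member.

\begin{lemma}\label{extract}
Under \eqref{cond}, every sample can be given a rich member by $O(1)$ $2$-steps, each of which changes the counts by $O(1)$.
\end{lemma}

\begin{proof}
Cut a path at its first visit to each state, and erase cycles in each of the at most $S$ pieces. The result, its \emph{core}, has the same endpoints and visits the same states. It has no loops and uses each cell at most $S$ times. The erased edges form the \emph{free part}, a sum of simple cycles. By Euler's theorem we still have a type after removing closed walks from the free part and adding closed walks of the same total length that meet the core.

Choose a member $R$ with at least $g$ loops at $v$. Order the tree cells $c_1,\dots,c_{S-1}$ of $B$ so that $c_1,\dots,c_j$ form a tree containing $v$ for each $j$. In stage $j$, let $i$ be the endpoint of $c_j$ in the preceding tree ($i=v$ if $j=1$). Repeat the following exchange while $R$ has fewer than $4M$ copies of $c_j$.

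Since $g\ge4M$, some other member $P$ has at least $5S$ copies of $c_j$. Its free part therefore contains $4S$ simple cycles through $c_j$, of total length $\ell$ with $8S\le\ell\le4S^2$. As we check below, $R$ has more than $S$ copies of each of $c_1,\dots,c_{j-1}$. So $v$ and $i$ lie in one component of its free part. This component is Eulerian. It thus contains a closed walk made of a simple path from $v$ to $i$ and a simple path back (the empty walk if $i=v$). Extend this walk to length $\ell$ with loops of $R$ at $v$, and exchange it for the $4S$ cycles of $P$. All these closed walks pass through $i$, which lies in both cores. Hence the exchange is a $2$-step.

In an exchange $R$ gains at least $4S-2\ge3S$ copies of $c_j$, so a stage has at most $54S^4$ exchanges. Each exchange costs $R$ at most two copies of any earlier tree cell and at most $4S^2$ loops. Hence every earlier tree cell keeps a count of at least $4M-108S^5\ge M$. The number of loops at $v$ stays at least $g-216S^6(S-1)\ge M$. So all exchanges are possible, and $R$ is rich at the end.
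\end{proof}

To pass to arbitrary $n$ we replace the members of one sample by those of another, with only a bounded number in transit at any time. A \emph{pattern} is a word $p\in\{0,1,*\}^n$. A point $\theta\in[0,1]^n$ \emph{fits} $p$ if $\theta_k=p_k$ whenever $p_k\ne*$. The next proof bounds the number of fractional coordinates as in Beck and Fiala \cite{BF}, and it repeatedly halves the fractional blocks as in Alon and Graur \cite{AG}.

\begin{lemma}\label{pattern}
For all $n,d$ there is a set $\cP$ of at most $(2n)^{4(d+1)}$ patterns, each with at most $d+1$ stars, with the following property. Let $a_1,\dots,a_n\in\mathbb R^d$ have sum zero, and put
\[
\Pi=\Bigl\{\theta\in[0,1]^n:\sum_k\theta_ka_k=0\Bigr\}.
\]
Then there are points $\mathbf0=\theta^0,\theta^1,\dots,\theta^\ell=\mathbf1$ of $\Pi$, with $\ell\le(2n)^{4(d+1)}$, such that any two consecutive points fit a common pattern in $\cP$.
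\end{lemma}

\begin{proof}
Append zero vectors to obtain $2^q<2n$ coordinates; the new coordinates are deleted at the end. At level $j$, divide the coordinates into $2^j$ equal consecutive blocks. Let $\cP_0$ consist of the word $*\cdots*$. Obtain $\cP_{j+1}$ from $\cP_j$ by labelling each half of each starred block by $0$, $1$ or $*$, in all ways that leave at most $d+1$ starred blocks. Then $\cP=\cP_q$ has at most $9^{(d+1)q}\le(2n)^{4(d+1)}$ elements.

Let $\Pi_j$ be the polytope of points of $\Pi$ that are constant on the blocks of level $j$. It is a section of a cube by $d$ equations. So along an edge of $\Pi_j$, all but at most $d+1$ blocks are constantly $0$ or constantly $1$. Starring the remaining blocks defines the pattern of the edge. We claim that $\mathbf0$ and $\mathbf1$ are joined by edges of $\Pi_j$ with patterns in $\cP_j$.

This is clear for $j=0$. Suppose that such a sequence at level $j$ has patterns $p^1,\dots,p^\ell$. Let $F_i$ be the face of $\Pi_{j+1}$ consisting of the points that fit $p^i$. Consecutive faces intersect, so they share a vertex. The graph of each face is connected. Hence $\mathbf0$ and $\mathbf1$ are joined by edges lying in the faces $F_i$, and these edges have patterns in $\cP_{j+1}$.

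At level $q$, distinct edges have distinct patterns. A shortest sequence therefore has at most $|\cP_q|$ edges.
\end{proof}

Let $\Omega$ be the set of samples of a given fiber, with the distribution $\pi(X)\propto\prod_kN(x_k)$. In the next lemma $r\in\{2,3\}$, and $\cP$ is the set of Lemma \ref{pattern} for a fixed $d=O(1)$.

\begin{lemma}\label{flow}
Suppose that any $X,Y\in\Omega$ are joined by a route of $(nT)^{O(1)}$ $r$-steps with the following property. For each $W$ on the route there are $\overline W\in\Omega$, a pattern $p\in\cP\cup\{\mathbf0,\mathbf1\}$ and a set $E$ of $O(1)$ indices, containing the stars of $p$, such that
\begin{itemize}
\item[\rm(a)] for $k\notin E$, the pair $(W_k,\overline W_k)$ equals $(x_k,y_k)$ if $p_k=0$ and $(y_k,x_k)$ if $p_k=1$;
\item[\rm(b)] $H(W)+H(\overline W)\ge H(X)+H(Y)-O(\log T)$.
\end{itemize}
Then $\cR_r$ is irreducible and satisfies \eqref{mix}.
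\end{lemma}

\begin{proof}
We may assume that $n>r$ and that no route repeats a sample. By (a), the terms with $k\notin E$ cancel in (b). Applying Lemma \ref{ent}(c) to the other terms gives
\[
\pi(X)\pi(Y)\le T^{O(1)}\pi(W)\pi(\overline W).
\]
The pair $(X,Y)$ is determined by $W,\overline W,p,E$ and the types $x_k,y_k$ for $k\in E$. Summing over these data for fixed $W$, we obtain
\begin{equation}\label{load}
\sum_{(X,Y):\ \text{the route visits }W}\pi(X)\pi(Y)\le(nT)^{O(1)}\pi(W).
\end{equation}

Run $\cR_r$ on ordered lists of paths. The types then form a Markov chain on $\Omega$ whose transition operator is an average of conditional expectations. It is therefore reversible with nonnegative spectrum, and its Dirichlet form is
\[
\mathcal E(f)=\binom nr^{-1}\sum_{|A|=r}\ \sum_\Gamma\pi(\Gamma)\operatorname{Var}(f\mid\Gamma),
\]
where $\Gamma$ runs over the classes of samples that agree outside $A$. Each $r$-step $(W,W')$ lies in such a class, and
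\[
\min\{\pi(W),\pi(W')\}\,(f(W)-f(W'))^2\le2\pi(\Gamma)\operatorname{Var}(f\mid\Gamma).
\]
Each class has $T^{O(1)}$ elements. The Cauchy--Schwarz inequality along the routes, together with \eqref{load}, now gives
\[
\operatorname{Var}(f)=\tfrac12\sum_{X,Y}\pi(X)\pi(Y)(f(X)-f(Y))^2\le(nT)^{O(1)}\mathcal E(f).
\]
So the spectral gap $\lambda$ is at least $(nT)^{-O(1)}$. Since $\min\pi\ge S^{-nT}$, the types are within $S^{nT}e^{-\lambda t}$ of $\pi$ after $t$ steps.

Given the history of the selected indices and of the types, the paths selected at least once are independent and uniform within their types. So passing from types to paths adds at most $ne^{-t/n}$ to the distance, this being a bound on the probability that some index has not been selected. Forgetting the order does not increase the distance, and \eqref{mix} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{aux}]
Let $X,Y\in\Omega$ have rich first members. The differences $a_k=y_k-x_k$ have sum zero and lie in a space of dimension $d=S^2+S-2$. Take the points given by Lemma \ref{pattern}. For each $\theta$ of the form $\theta^i$ or $\mathbf1-\theta^i$ we define a sample $Z(\theta)\in\Omega$.

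Put $Z(\mathbf0)=X$ and $Z(\mathbf1)=Y$. For other $\theta$ put
\[
u_k=(1-\theta_k)x_k+\theta_ky_k,\qquad I=\{1\}\cup\{k:0<\theta_k<1\}.
\]
For $k\notin I$, let $Z(\theta)_k$ be $x_k$ if $\theta_k=0$ and $y_k$ if $\theta_k=1$. Since $\theta\in\Pi$, the sum of all $u_k$ is the statistic of the fiber. So $(u_k)_{k\in I}$ is a fractional sample, of size at most $S^2+S$.

Let $\bar u$ be its mean, and put $u_k'=(u_k+\bar u)/2$ for $k\in I$. On some frame $B$ we have $u_1\ge M/2$. On this frame $u_1'\ge M/4$ and $u_k'\ge M/(4|I|)\ge K$. Fill the positions in $I$ with a $B$-rounding of $u'$. Then $Z(\theta)_1$ is at least $M/4-K\ge6(S^2+S)K$ on $B$. By Lemma \ref{ent},
\begin{equation}\label{hyb}
H(Z(\theta))\ge\sum_{k=1}^n\bigl((1-\theta_k)h(x_k)+\theta_kh(y_k)\bigr)-O(\log T).
\end{equation}

Let $\theta^{i-1}$ and $\theta^i$ fit $p\in\cP$, and let $J$ consist of $1$ and the stars of $p$. Then $|J|\le S^2+S$, and $Z(\theta^{i-1})$ and $Z(\theta^i)$ agree outside $J$. By Lemma \ref{small} they are joined by a good route of $2$-steps within the positions $J$. Together these routes join $X$ to $Y$.
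\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
We first check the hypothesis of Lemma \ref{flow} for the route just constructed. After repetitions are removed, each piece has $T^{O(1)}$ steps, because only the positions in $J$ vary. Let $W$ lie on the $i$th piece. Since this piece is good, $H(W)\ge H(Z(\theta))-O(\log T)$ for some $\theta\in\{\theta^{i-1},\theta^i\}$. Take $\overline W=Z(\mathbf1-\theta)$ and $E=J$. Then (a) holds, and (b) follows by adding \eqref{hyb} for $\theta$ and for $\mathbf1-\theta$.

Now let $X,Y\in\Omega$ be arbitrary. Lemma \ref{extract} and a transposition lead to samples $X',Y'$ with rich first members. These preparatory steps affect $O(1)$ positions and change $H$ by $O(\log T)$. Use the route $X\to X'\to Y'\to Y$. On the first part take $\overline W=Y$ and $p=\mathbf0$. On the last part take $\overline W=X$ and $p=\mathbf1$. On all three parts include the affected positions in $E$. Lemma \ref{flow} then applies with $r=2$.
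\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $r=3$, or let $r=2$ and $b_{12}b_{21}>0$. We may assume that $n>r$. We may also assume that $b$ has a jump, since otherwise the fiber is a single table.

Let $z$ be the sum of a fractional sample of size $m\le7$, with the same positive off-diagonal cells as $b$. We claim that some sample with statistic $z$ has $H\ge h(z)-O(\log T)$, and that any two samples with statistic $z$ are joined by a good route of $r$-steps.

Suppose first that $z$ has a diagonal entry and an off-diagonal entry that are both at least $7g$. A rounding of $(z/m,\dots,z/m)$ gives the first assertion. Since $z$ satisfies \eqref{cond} with $n=m$, and $M\ge6mK$, Lemmas \ref{extract} and \ref{small} give the second. Otherwise each row of $z$ has an entry below $7g$, so $h(z)=O(\log T)$. All samples with statistic $z$ satisfy $0\le H\le h(z)$, so the claim follows from Lemmas \ref{two2} and \ref{two1}.

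Given $X,Y\in\Omega$, apply at most two transpositions to each, so that the first two members together use every positive off-diagonal cell of $b$. The differences $y_k-x_k$ lie in a space of dimension three. Append to them a coordinate equal to $1$ for $k=1$, to $-1$ for $k=2$, and to $0$ otherwise. Lemma \ref{pattern} with $d=4$ then gives points with $\theta_1=\theta_2$.

Define $I$ and $J$ as before, but include both $1$ and $2$. They have at most seven elements. Because $\theta_1=\theta_2$, the sum of the $u_k$ over either set has the same positive off-diagonal cells as $b$. The first assertion of the claim and Lemma \ref{ent}(a) provide samples $Z(\theta)$ satisfying \eqref{hyb}. The second assertion provides good routes within $J$ between consecutive ones. These are the two properties used to verify the hypothesis of Lemma \ref{flow} in part (ii), so that lemma completes the proof.
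\end{proof}

\section{Two examples}

The first example proves Theorem \ref{main}(iii). Let $n=2L+1$ and
\[
b_{11}=b_{12}=b_{13}=L,\qquad b_{22}=b_{33}=L(L-1),
\]
with all other counts zero. Every table consists of $L$ single-step paths from 1 to 2, $L$ single-step paths from 1 to 3, and one flat path. Let $F_i$ be the set of tables whose flat path is at $i$. Counting the loops at 2 shows that the paths from 1 to 2 contain $L$ loops at 1 in $F_2$, and none in $F_1\cup F_3$. So a move of degree at most $L/4$ can leave $F_2$ only from a table in which at most $L/4$ paths contain a loop at 1. Let $G\subset F_2$ be the set of these tables.

Let $\mu$ be the hypergeometric distribution. Condition the ordered list on $F_2$ and on the positions of the three kinds of paths. The numbers of loops at 1 in the paths from 1 to 2 are then uniform on the vectors in $\{0,\dots,L-1\}^L$ with sum $L$. There are $\binom{2L-1}L-L\ge4^L/(4L+2)-L$ such vectors. By Hoeffding's inequality, the number with at most $L/4$ positive coordinates is at most
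\[
\sum_{1\le k\le L/4}\binom Lk\binom{L-1}{k-1}\le\Bigl(\sum_{k\le L/4}\binom Lk\Bigr)^2\le4^Le^{-L/4}.
\]
Hence $\mu(G)/\mu(F_2)=O(Le^{-L/4})$.

Start the chain from $\mu$ conditioned on $F_2$. Its law is at all times bounded by $\mu/\mu(F_2)$, so it leaves $F_2$ within $t$ steps with probability at most $t\mu(G)/\mu(F_2)$. By symmetry $\mu(F_2)\le1/2$. Therefore $\tau(1/4)\ge\mu(F_2)/(4\mu(G))\ge e^{T/5}$ for large $T$. This completes the proof of Theorem \ref{main}.

Here $b_{12}=b_{13}=(n-1)/2$ and $b_{22}/n\to\infty$. So for $S=3$ the coefficient $5S$ in \eqref{cond} cannot be replaced by a number below $1/2$, whatever the constant $g$.

The second example shows that Theorem \ref{aux} fails without the rich path, even if the degree two is replaced by a larger constant. In \eqref{m1} with $S=4$, consider the fibers that use only the transitions $12,23,24,33,44$. Six paths are available; we write repeated states as powers. Solving the five linear equations shows that every move among them is a multiple of
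\[
L\cdot(123^{L-1})+L\cdot(24^L)+(3^T)\ \leftrightarrow\ L\cdot(124^{L-1})+L\cdot(23^L)+(4^T),
\]
which has degree $2T-1$.

\section{Concluding remarks}

For the THMC model without initial parameters, moves of bounded degree mix in polynomial time on all fibers exactly when there are two states. For more states, degree two suffices for both connectivity and polynomial mixing under \eqref{cond}.

Our bounds are qualitative. The exponent $C$ and the constants $M$ and $g$ are large, and we have not optimized them. The chains $\cR_r$ use all moves of degree at most $r$, and we make no claim about Metropolis chains restricted to the particular moves listed in \cite{HT}. For fixed $S$, dynamic programming over the partial sums of the statistic also samples a fiber in polynomial time, so Theorem \ref{main}(iii) is a limitation of local moves only. It would be interesting to decide whether $C$ can be taken independent of $S$ under \eqref{cond}, and whether the condition on loops can be weakened to a form of aperiodicity.

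\begin{thebibliography}{99}
\bibitem{AB} T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. \emph{Simon Stevin} 28 (1951).
\bibitem{AG} N. Alon and A. Graur. Efficient splitting of necklaces. \emph{Proc. ICALP} (2021).
\bibitem{BF} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Appl. Math.} 3 (1981).
\bibitem{BB} F. Bunea and J. Besag. MCMC in $I\times J\times K$ contingency tables. \emph{Fields Inst. Commun.} 26 (2000).
\bibitem{DS} P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. \emph{Ann. Statist.} 26 (1998).
\bibitem{HT} H. Hara and A. Takemura. A Markov basis for two-state toric homogeneous Markov chain model without initial parameters. arXiv:1005.1717.
\bibitem{HMTY} D. Haws, A. Mart\'{\i}n del Campo, A. Takemura and R. Yoshida. Markov degree of the three-state toric homogeneous Markov chain model. arXiv:1204.3070.
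\bibitem{JS} M. Jerrum and A. Sinclair. Approximating the permanent. \emph{SIAM J. Comput.} 18 (1989).
\bibitem{MS} B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. \emph{SIAM J. Comput.} 34 (2004).
\bibitem{No} P. Nor\'en. The three-state toric homogeneous Markov chain model has Markov degree two. \emph{J. Symbolic Comput.} 68 (2015).
\bibitem{TH} A. Takemura and H. Hara. Markov chain Monte Carlo test of toric homogeneous Markov chains. arXiv:1004.3599.
\bibitem{Wh} P. Whittle. Some distribution and moment formulae for the Markov chain. \emph{J. Roy. Statist. Soc. Ser. B} 17 (1955).
\bibitem{Wi} T. Windisch. Rapid mixing and Markov bases. arXiv:1505.03018.
\end{thebibliography}

\end{document}
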